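# 随机列文伯格-马夸尔特算法训练深层 tanh 网络的临界子集规模

Claude

*Autonomous unpublished manuscript*

# The Critical Subset Size for Stochastic Levenberg–Marquardt Training of Deep tanh Networks

**[摘要]**：随机列文伯格-马夸尔特（SLM）算法每步只更新 β 个随机选取的参数。本文考虑至少含两个隐藏层的标量输出 tanh 网络，以及取在 M 个任意互异点上的残差。残差可来自回归，或来自在零处线性化非零的解析微分方程；第一层或固定于一般值，或在关于宽度与采样点的显式条件下参与训练。我们证明：在一个零测集之外，高斯-牛顿矩阵所有不超过 M 阶的子式均不为零。若可训练参数不少于 M 个，且阻尼与残差范数成正比，则收敛到该零测集之外的解的迭代在 β≥M 时二次收敛，在 β<M 时几乎必然仅线性收敛（有限步终止除外）。若在阻尼中加入 1/(k+1)，则对几乎所有数据与初值，损失趋于零的有界迭代几乎必然在且仅在 β≥M 时超线性收敛。

**[关键词]**：列文伯格-马夸尔特算法，随机参数子集，超线性收敛，物理信息神经网络

**[ABSTRACT]**: The stochastic Levenberg–Marquardt (SLM) algorithm updates only β randomly chosen parameters per iteration. We determine the smallest β that preserves superlinear convergence. We consider scalar tanh networks with at least two hidden layers and M residuals at arbitrary distinct points. The residuals may come from regression or from an analytic differential equation with nonzero linearization at zero. The first layer is either frozen at generic values or trained under explicit conditions on the widths and the points. We prove that, outside a null set of parameters, every minor of order at most M of the Gauss–Newton matrix is nonzero.

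Suppose that at least M parameters are trained and that the damping is proportional to the residual norm. A run converging to a solution outside this null set is then quadratic if β ≥ M. If β < M, it is almost surely only linear, unless it terminates. When 1/(k+1) is added to the damping, no condition on the limit is needed. For almost all data and initial points, a bounded run whose loss tends to zero is almost surely superlinear if β ≥ M and only linear if β < M.

**[Key words]**: Levenberg–Marquardt algorithm, random parameter subset, superlinear convergence, physics-informed neural network

**Content**

1. Introduction
2. Artificial Neural Network
3. Methodology
4. Convergence Analysis
5. Examples
6. Conclusion

## 1. Introduction

The Levenberg–Marquardt (LM) algorithm [2] is attractive when a network must be trained to high accuracy, as for physics-informed neural networks [3]. With suitable damping it converges quadratically, even to nonisolated solutions [4, 5]. Its drawback is that every step uses the whole Jacobian matrix.

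Zhou [1] proposed the stochastic LM (SLM) algorithm, which uses a random subset of the $d$ parameters in each step. That work gives a first-order convergence theorem, recommends subsets of size $\beta=2d/3$, and reports accuracy comparable to that of LM. It leaves open how small $\beta$ can be before the fast convergence of LM is lost.

The theory of random subspace methods does not settle this question. Cartis, Fowkes and Shao [6] bound the first-order complexity. Bellavia, Malaspina and Morini [7] study local behavior under a subspace embedding hypothesis, which for coordinate sampling depends on the coherence of the Jacobian. Fuji, Poirion and Takeda [8] show that a Newton method on Gaussian subspaces is in general only linear, but can be superlinear when the Hessian is rank deficient. A coordinate subspace is not in general position, so its behavior depends on the dependencies among the Jacobian columns of the network.

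Earlier results on these columns concern whole layers or the whole network. Madden and Thrampoulidis [9] compute the rank for one hidden layer and generic inputs. Madden [10] obtains rank $M$ from the last hidden layer of a deep network on $M$ generic inputs, when the last two widths satisfy $n_L(n_{L-1}-1)\ge M$. Bombari, Amani and Mondelli [11] bound the smallest singular value for random inputs, with logarithmic overparameterization. Grohs and Trödler [12] characterize full column rank for deep tanh networks. Lyu [13] treats linear differential constraints for sufficiently wide networks.

In this paper we treat individual subsets of parameters, prescribed points such as grids, and nonlinear differential operators, with no slack in the parameter count. For the networks and residuals of Assumption 4.1, we prove the following.

- Every square submatrix of the Jacobian that avoids the first layer is generically nonsingular. For regression, under a width condition, we also determine exactly which of the other square submatrices are (Theorem 4.1).
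- With the first layer treated as in Assumption 4.2, every minor of order at most $M$ of the Gauss–Newton matrix is generically nonzero (Theorem 4.2).
- Under the same assumptions, the critical size for SLM with vanishing damping is $\beta=M$. This holds at generic solutions (Theorem 4.3). For one explicit damping rule, it holds along almost every bounded run whose loss tends to zero (Theorem 4.4).

The main tool is Ax's theorem [14] on exponentials of functions. It shows that, from the second layer on, the activations at distinct points are algebraically independent, however structured the points are.

Section 2 describes the networks and Section 3 the algorithm. Section 4 contains the theorems and their proofs. Section 5 applies them to examples, and Section 6 concludes.

## 2. Artificial Neural Network

### 2.1. fully connected tanh networks

Let $\sigma=\tanh$. A network with input dimension $n_0$ and hidden widths $n_1,\dots,n_L$ is given by $t^0=x$ and

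$$z^l_j=\sum_{s=0}^{n_{l-1}}W^l_{js}\,t^{l-1}_s,\qquad t^l_j=\sigma(z^l_j),\qquad \varphi(x;\theta)=\sum_{j=1}^{n_L}a_j\,t^L_j. \tag{2.1}$$

Here $t^l_0=1$, so $W^l_{j0}$ is a bias. The entries of $W^l$ form *layer $l$*, and $\theta=(W^1,\dots,W^L,a)$. There is no output bias, which agrees with the parameter count of the Poisson experiment in [1].

### 2.2. residuals

Fix points $x_1,\dots,x_M\in\mathbb R^{n_0}$ and data $y\in\mathbb R^M$. The residuals are

$$r_i(\theta)=R_i(\theta)-y_i,\qquad R_i(\theta)=G_i\big((\partial_x^\alpha\varphi(x_i;\theta))_{|\alpha|\le \nu_i}\big). \tag{2.2}$$

The function $G_i$ and its order $\nu_i$ may change from point to point. This covers weighted interior, boundary and data terms. Regression is the case $R_i=\varphi(x_i;\theta)$.

## 3. Methodology

**Notations.** Put $f=\frac12\|r\|^2$. Let $J$ be the Jacobian of $r$, and let $g=J^\top r$ and $\mathbf H=J^\top J$. We write $J_F$ for the columns in $F$, $J_i$ for row $i$, and $J_{I,F}$ for a submatrix. The $M$-th singular value of $J$ is $s_M(J)$. A *solution* is a zero of $r$. Positive constants $c,C$ may change from line to line. We use throughout that the zero set of a nonzero real analytic function on a connected open set is null.

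### 3.1. the LM step on a subset

Given a subset $F$ and a damping $\mu>0$, the step minimizes $m(h)=\frac12\|r+J_Fh\|^2+\frac\mu2\|h\|^2$ and is extended by zero outside $F$. Thus

$$h=-J_F^\top(J_FJ_F^\top+\mu I)^{-1}r,\qquad r+J_Fh=Ar,\qquad A=\mu(J_FJ_F^\top+\mu I)^{-1}. \tag{3.1}$$

We have $0\prec A\preceq I$ and $\mu\|h\|^2\le\|r\|^2$. The predicted decrease is

$$m(0)-m(h)=\tfrac12\big(\|J_Fh\|^2+\mu\|h\|^2\big)=\tfrac12\, g_F^\top(\mathbf H_{F,F}+\mu I)^{-1}g_F. \tag{3.2}$$

If $J$ is $\Lambda$-Lipschitz along the step, then $\|r(\theta+h)-Ar\|\le\frac\Lambda2\|h\|^2$, and so

$$f(\theta+h)\le m(h)+\tfrac12\|h\|^2\big(\Lambda\|r\|+\tfrac14\Lambda^2\|h\|^2-\mu\big). \tag{3.3}$$

The ratio of actual to predicted decrease is $\rho=(f(\theta)-f(\theta+h))/(m(0)-m(h))$. We set $\rho=1$ if $h=0$.

### 3.2. Stochastic LM algorithm

The algorithm in [1] accepts a step only if $\|g_F\|^2\ge\eta_2/\mu$. This forces the damping to grow as the gradient decreases, which excludes superlinear convergence even when all parameters are used. We omit that test and tie the damping to the residual, as in [5, 17].

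**Algorithm 1** Stochastic LM Algorithm

1. Choose $\theta^0$, $\lambda^0>0$, $\gamma>1$, $\eta_1\in(0,1)$, a size $1\le\beta\le d$, and numbers $\epsilon_k\ge0$ tending to $0$.
2. For $k=0,1,\dots$, put $r^k=r(\theta^k)$ and stop if $r^k=0$.
3. Draw $F_k$ uniformly among the $\beta$-element subsets of the $d$ trained parameters, independently of the past.
4. Compute $h^k$ and $\rho_k$ with $\mu^k=\lambda^k\|r^k\|+\epsilon_k$.
5. If $\rho_k\ge\eta_1$, set $\theta^{k+1}=\theta^k+h^k$ and $\lambda^{k+1}=\lambda^k$. Otherwise set $\theta^{k+1}=\theta^k$ and $\lambda^{k+1}=\gamma\lambda^k$.

A run that stops is regarded as constant from then on. The sequence $\|r^k\|$ never increases.

## 4. Convergence Analysis

### 4.1. assumption

**Assumption 4.1.** *The network has $L\ge2$ hidden layers and the points $x_1,\dots,x_M$ are distinct. Each $G_i$ is real analytic on its whole Euclidean domain, with $\nabla G_i(0)\ne0$.*

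**Assumption 4.2.** *The number of trained parameters is $d\ge M$, and one of the following holds.*

- *(A) The first layer is frozen at values outside a null set, specified in Theorem 4.2. All other parameters are trained.*
- *(B) All parameters are trained, $n_2\ge\max\{n_1,2n_0+3\}$, and every affine hyperplane contains at most $\frac12(M-n_1(n_0+1))$ of the points.*

### 4.2. minors of the Jacobian matrix

In this subsection Assumption 4.1 holds and $\theta$ contains all parameters.

We first reduce to linear residuals. Replace $a$ by $\tau a$, and divide the columns of $J$ that belong to $W^1,\dots,W^L$ by $\tau$. As $\tau\to0$, the resulting matrix tends to the Jacobian of the residuals $(\mathcal D_i\varphi)(x_i)$, where

$$\mathcal D_i=\sum_\alpha \frac{\partial G_i}{\partial u_\alpha}(0)\,\partial_x^\alpha\ne0$$

and $u_\alpha$ is the argument of $G_i$ that receives $\partial_x^\alpha\varphi$. So a minor of $J$ or of $\mathbf H$ that is not identically zero for these residuals is not identically zero for (2.2). In proving that minors are nonzero, we therefore assume $R_i=(\mathcal D_i\varphi)(x_i)$.

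The first lemma uses the poles of $\tanh$, a device that goes back at least to Fefferman [16].

**Lemma 4.1.** *For each hidden neuron, the functions $1,t^l_j(x_1),\dots,t^l_j(x_M)$ of $\theta$ are linearly independent over $\mathbb R$.*

*Proof.* Choose a vector $w$ for which the numbers $w^\top x_i$ are distinct. Pass $w^\top x$ along a chain of single neurons with unit weights. This gives parameters for which $z^l_j(x_i)=b+c_i$, where $b$ is the bias of the neuron and the $c_i$ are distinct reals. The function $b\mapsto\tanh(b+c_i)$ has a pole at $\sqrt{-1}\,\pi/2-c_i$, where all the others are finite. □

We work in the fraction field of the real analytic functions of $\theta$. Let $K$ be the subfield generated over $\mathbb R$ by the coordinates of $\theta$ and the first-layer activations $t^1_j(x_i)$. Put

$$T_i=\{t^l_j(x_i):\ 2\le l\le L,\ 1\le j\le n_l\}.$$

We use Ax's theorem [14, Theorem 3] in the following form. If real analytic functions $\psi_1,\dots,\psi_n$ of $\theta$ are linearly independent over $\mathbb Q$ modulo constants, then

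$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\psi_1,\dots,\psi_n,e^{\psi_1},\dots,e^{\psi_n})\ \ge\ n+\operatorname{rank}(\partial\psi/\partial\theta). \tag{4.1}$$

**Lemma 4.2.** *The functions listed in $T_1,\dots,T_M$ are algebraically independent over $K$.*

*Proof.* The coordinates of $\theta$ and the functions $2z^1_j(x_i)$ are linear forms in $\theta$. Let $\psi_1,\dots,\psi_q$ be a basis of their $\mathbb Q$-span. Let $\psi_{q+1},\dots,\psi_n$ be the functions $2z^l_j(x_i)$ with $l\ge2$.

Suppose a rational combination of the $\psi$'s is constant. If it involves some $z^l_j(x_i)$ with $l\ge2$, take the largest such $l$ and differentiate with respect to $W^l_{j1}$. Then a nontrivial combination of $t^{l-1}_1(x_1),\dots,t^{l-1}_1(x_M)$ is constant, contrary to Lemma 4.1. The combination therefore involves only $\psi_1,\dots,\psi_q$, and so it is trivial.

Thus (4.1) applies, and the rank in it equals $\dim\theta$. Each $e^{2z^1_j(x_i)}$ is algebraic over $\mathbb R(e^{\psi_1},\dots,e^{\psi_q})$, and

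$$\tanh z=\frac{e^{2z}-1}{e^{2z}+1}.$$

By (2.1), every $\psi$ is algebraic over $\mathbb R(\theta,e^{\psi_1},\dots,e^{\psi_n})$. This field has $n+\dim\theta$ generators, which must be algebraically independent by (4.1).

Finally, the elements of $K$ are algebraic over $\mathbb R(\theta,e^{\psi_1},\dots,e^{\psi_q})$. Hence $e^{\psi_{q+1}},\dots,e^{\psi_n}$ are algebraically independent over $K$, and so are the corresponding activations. □

We have $\sigma^{(n)}=q_n(\sigma)$, where $q_0(t)=t$ and $q_{n+1}=(1-t^2)q_n'$. The polynomial $q_n$ has degree $n+1$. Every derivative of $z^l_j$ at $x_i$ is thus a polynomial in $\theta$ and the activations of lower layers at $x_i$. In particular, row $i$ of $J$ has entries in $K[T_i]$. By Lemma 4.2, different rows are polynomials in disjoint sets of free variables.

For a vector $v$ with entries in $K$, a dot denotes the derivative $\sum_pv_p\,\partial/\partial\theta_p$. The entries of $v$ are accordingly written $\dot W^l_{js}$ and $\dot a_j$.

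**Lemma 4.3.** *Suppose $J_iv\in K$. Then $J_iv=0$, the vector $v$ vanishes on layers $3,\dots,L$, and $\dot z^2_m(x_i)=0$ for all $m$. If $v$ also vanishes on layers $1$ and $2$, then $v=0$.*

*Proof.* Let $\mathcal D_i$ have order $\nu$ and principal symbol $P\ne0$. Apply it to

$$\dot\varphi=\sum_j\big(\dot a_j\sigma(z^L_j)+a_j\sigma'(z^L_j)\dot z^L_j\big).$$

Evaluating at $x_i$ gives

$$J_iv=\sum_j\sum_{n=0}^{\nu+1}c_{jn}\,q_n(t^L_j),\qquad c_{j,\nu+1}=a_j\,P(\nabla_xz^L_j)\,\dot z^L_j, \tag{4.2}$$

where the $c_{jn}$ do not involve the variables $t^L$. The polynomials $1$ and $q_n(t^L_j)$ are linearly independent over the ring generated by $K$ and the remaining variables. So all $c_{jn}$ vanish, and $J_iv=0$.

The factor $P(\nabla_xz^L_j)$ is not identically zero. Indeed, a chain of single neurons makes $\nabla_xz^L_j$ a nonzero multiple of any chosen $w$, and we can choose $P(w)\ne0$. Hence $\dot z^L_j(x_i)=0$ for all $j$.

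Now let $l\ge3$ and suppose $\dot z^l_j(x_i)=0$ for all $j$. At $x_i$ this says

$$\dot W^l_{j0}+\sum_{s\ge1}\Big(\dot W^l_{js}\,t^{l-1}_s+W^l_{js}\big(1-(t^{l-1}_s)^2\big)\dot z^{l-1}_s\Big)=0 .$$

The $t^{l-1}_s$ are free variables that do not occur in $\dot z^{l-1}$. Their squares give $\dot z^{l-1}_s(x_i)=0$, and the remaining terms give $\dot W^l=0$. Descending in $l$ proves the first assertion.

If $v$ also vanishes on layers $1$ and $2$, then $\dot z^L\equiv0$ as a function of $x$. In that case $c_{j\nu}=\dot a_jP(\nabla_xz^L_j)$, so $\dot a=0$. □

It remains to understand the first two layers. Split a set of parameters as $F=F^1\cup F^2\cup F^+$, where $F^1$ and $F^2$ lie in layers $1$ and $2$. Define

$$F^1_j=\{s:W^1_{js}\in F\},\qquad F^2_m=\{s:W^2_{ms}\in F\}.$$

Let $X$ be the matrix with rows $(1,x_i^\top)$ and columns $0,\dots,n_0$. Let $S_{I,F}$ be the Jacobian of $(z^2_m(x_i))_{m\le n_2,\ i\in I}$ with respect to $F^1\cup F^2$. Its entries lie in $K$.

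**Lemma 4.4.** *Suppose $F^1=\emptyset$ or $n_2\ge\max\{n_1,2n_0+3\}$. Put $N=|I|\ge1$ and $k_j=\operatorname{rank}X_{I,F^1_j}$. Then*

$$\operatorname{rank}_KS_{I,F}\ \ge\ \min\Big\{N,\ |F^2|+\sum_jk_j\Big\}. \tag{4.3}$$

*Proof.* Write $t_s=(t^1_s(x_i))_{i\in I}$, so that $t_0=\mathbf 1$. By Lemma 4.1, for $s\ge1$ the parameters of neuron $s$ can be chosen to put $t_s$ outside any given proper subspace of $\mathbb R^N$.

The columns in $F^2$ form a block diagonal matrix, whose block $m$ has columns $t_s$ for $s\in F^2_m$. This block has rank $\min\{N,|F^2_m|\}$. This proves (4.3) if $F^1=\emptyset$ or $|F^2|\ge N$. Assume from now on that neither holds.

Choose an injection $\pi:\{1,\dots,n_1\}\to\{1,\dots,n_2\}$. If $N\le2n_0+3$, we require $j\notin F^2_{\pi(j)}$ for every $j$. This is possible: we then have $|F^2|<n_2$, and each element of $F^2$ excludes at most one of the $n_2$ cyclic shifts.

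Specialize the weights to $W^2_{mj}=1$ for $m=\pi(j)$, and to $0$ otherwise. This cannot increase the rank. The matrix becomes block diagonal, and block $m=\pi(j)$ is

$$\big[\,D\,X_{I,F^1_j}\ \ \ (t_s)_{s\in F^2_m}\,\big],\qquad D=\operatorname{diag}\big(\sigma'(z^1_j(x_i))\big).$$

We claim that its generic rank is $\min\{N,k_j+|F^2_m|\}$. Summing over all blocks then gives (4.3).

Each column $t_s$ with $s\notin\{0,j\}$ has its own parameters, and so raises the rank until the rank is $N$. We need only treat $t_0$ and $t_j$. Multiplication by $D^{-1}$ turns them into

$$\tfrac14(2+E+E^{-1})\quad\text{and}\quad\tfrac14(E-E^{-1}),\qquad E_i=e^{2z^1_j(x_i)},$$

with entrywise operations. The other columns become $X_{I,F^1_j}$.

If $N\le2n_0+3$, only the first of these two vectors can occur. Its entries are linearly independent functions, because the exponentials $E_i^{\pm1}$ and $1$ are distinct. So it generically avoids any fixed proper subspace.

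If $N\ge2n_0+4$, order the points by distinct values $w^\top x_i$. Choose nonzero $p,p'\in\mathbb R^N$ orthogonal to all columns of $X$ restricted to $I$. Take $p$ supported on the first $n_0+2$ points and $p'$ on the last $n_0+2$. Pairing $p,p'$ with the two vectors gives a $2\times2$ matrix with determinant

$$\tfrac18\big[(p^\top E^{-1})(p'^\top E)-(p^\top E)(p'^\top E^{-1})\big].$$

Take $z^1_j(x)=\tau w^\top x$. The first product is a nonzero exponential sum in $\tau$ with only positive exponents. The second has only negative exponents. So the determinant is not identically zero, and the two vectors are generically independent modulo the columns of $X$. □

Call $I$ *compatible* with $F$ if $|I|=|F|$ and $I$ contains disjoint sets $I_1,\dots,I_{n_1}$ for which every $X_{I_j,F^1_j}$ is square and nonsingular. When $F^1=\emptyset$, this only requires $|I|=|F|$.

**Theorem 4.1** (Minors of the Jacobian)**.** *Let Assumption 4.1 hold. Suppose that $F$ avoids the first layer, or that $n_2\ge\max\{n_1,2n_0+3\}$. If $I$ is compatible with $F$, then $\det J_{I,F}\not\equiv0$. For regression, compatibility is also necessary.*

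*Proof.* Write row $i$ of $J_F$ as $\sum_\alpha T_i^\alpha c_{i\alpha}$, where $T_i^\alpha$ runs over monomials and $c_{i\alpha}\in K^F$. By multilinearity and Lemma 4.2, $\det J_{I,F}\ne0$ exactly when one can choose one vector $c_{i\alpha_i}$ for each $i\in I$ so that the chosen vectors are independent.

By Rado's theorem [15], such a choice exists if and only if

$$\dim V(I')\ge|I'|\quad\text{for all nonempty }I'\subseteq I,\qquad V(I')=\operatorname{span}_K\{c_{i\alpha}:i\in I'\}.$$

The annihilator of $V(I')$ consists of the $v\in K^F$ with $J_iv=0$ for all $i\in I'$. By Lemma 4.3, restriction to $F^1\cup F^2$ maps it injectively into the kernel of $S_{I',F}$. Therefore

$$\dim V(I')\ge|F^+|+\operatorname{rank}_KS_{I',F}.$$

Compatibility gives

$$\sum_j\operatorname{rank}X_{I',F^1_j}\ \ge\ \sum_j|I'\cap I_j|\ \ge\ |I'|-|F^2|-|F^+|.$$

Lemma 4.4 now yields $\dim V(I')\ge|I'|$.

For regression, the columns of first-layer neuron $j$ form a diagonal matrix times $X_{F^1_j}$. Laplace expansion along these groups of columns shows that a nonzero determinant requires compatibility. □

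In particular, any $M$ parameters outside the first layer generically give a nonsingular $M\times M$ Jacobian. This will yield fast convergence for $\beta\ge M$. To exclude it for $\beta<M$, we also need the nonprincipal minors of $\mathbf H$.

**Theorem 4.2** (Minors of the Gauss–Newton matrix)**.** *Let Assumptions 4.1 and 4.2 hold. There is a closed null set $Z$ of trained parameter vectors such that, for $\theta\notin Z$,*

$$\det\big(J_F(\theta)^\top J_{F'}(\theta)\big)\ne0\qquad\text{whenever } |F|=|F'|\le M. \tag{4.4}$$

*Here $F,F'$ are sets of trained parameters. In case (A), this holds for all first-layer values outside a null set.*

*Proof.* We first find a set $I$ compatible with both $F$ and $F'$. In case (A), any set of the right size works.

In case (B), list each of $F$ and $F'$ with its first-layer parameters first, grouped by neuron. Choose points one at a time, assigning the $n$-th point to the $n$-th entry of both lists. When that entry belongs to a first-layer neuron, we require the enlarged square submatrix of $X$ for that neuron to be nonsingular.

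Its determinant is a nonzero affine function of the new point, because the previous submatrix is nonsingular. So each list excludes at most one hyperplane. While such conditions arise, fewer than $n_1(n_0+1)$ points have been used, and Assumption 4.2(B) leaves a point available. Complete $I$ arbitrarily.

By the Cauchy–Binet formula,

$$\det(J_F^\top J_{F'})=\sum_{|I|=|F|}\det J_{I,F}\,\det J_{I,F'}. \tag{4.5}$$

Theorem 4.1 shows that at least one term is nonzero. We show that the terms cannot cancel.

Fix a lexicographic order on $K[T_1,\dots,T_M]$, and let $\mathfrak m$ be the leading monomial of a nonzero $\det J_{I,F}$. It involves no $T_i$ with $i\notin I$. Suppose it also involves no variable of $T_i$ for some $i\in I$.

Regard the determinant as a polynomial in the other variables, with coefficients in $K[T_i]$. Expansion along row $i$ shows that the coefficient of $\mathfrak m$ is $J_iv$ for some $v\in K^F$. This coefficient is a nonzero element of $K$, since otherwise a proper multiple of $\mathfrak m$ would occur. That contradicts Lemma 4.3.

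The same argument applies to $F'$. So the leading monomial of a nonzero term in (4.5) involves $T_i$ exactly when $i\in I$. Different terms have different leading monomials, and the sum is nonzero.

Let $Z$ be the union of the zero sets of these finitely many analytic functions. In case (A), apply Fubini's theorem to fix the first layer. □

### 4.3. local convergence

From now on Assumptions 4.1 and 4.2 hold, and $\theta\in\mathbb R^d$ denotes the trained parameters. The set $Z$ does not depend on $y$. By Sard's theorem, for almost every $y$ the Jacobian has rank $M$ at every solution. By the coarea formula, for almost every $y$ the set $Z$ is also null within the solution manifold.

**Lemma 4.5.** *A bounded run has finitely many rejections. Almost surely, a bounded run with $\liminf s_M(J(\theta^k))>0$ converges to a solution and satisfies $\limsup\|r^k\|^{1/k}<1$.*

*Proof.* We have $\|h^k\|^2\le\|r^k\|/\lambda^k$, so the trial points are bounded. Let $\Lambda$ be a Lipschitz constant of $J$ on a ball containing them and the iterates. If $\lambda^k\ge2\Lambda$, then (3.3) gives $\rho_k\ge1$, as in [17]. Thus there are finitely many rejections, and $\mu^k$ is bounded.

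Given the past, $F_k$ contains the first index maximizing $|g_p(\theta^k)|$ with probability $\beta/d$. Almost surely, this happens with limiting frequency $\beta/d$. At each such large $k$, (3.2) shows that $f$ decreases by at least $c\|g\|^2\ge c'f$. So $\|r^k\|$ decays exponentially and the steps are summable. □

Let $Q_F(\theta)$ be the orthogonal projector onto the orthogonal complement of the range of $J_F(\theta)$.

**Lemma 4.6.** *Let $\theta^*\notin Z$ be a solution. On a small closed ball $\mathcal N$ around $\theta^*$, every step is accepted, for every $\mu>0$ and every $F$ of size $\beta$. Moreover,*

$$\|h\|\le C\|r\|,\qquad \|r(\theta+h)-Q_F(\theta)r\|\le C(\mu+\|r\|)\|r\|. \tag{4.6}$$

*Proof.* Take $\mathcal N$ disjoint from $Z$. By (4.4), $J_F$ has rank $\min\{\beta,M\}$ there, and its nonzero singular values are at least some $c>0$.

Since $h$ lies in the range of $J_F^\top$, we have $c\|h\|\le\|J_Fh\|\le\|r\|$. By (3.2), the predicted decrease is at least $c^2\|h\|^2/2$. Then (3.3) gives $\rho\ge1-C\|r\|$, which exceeds $\eta_1$ if $\mathcal N$ is small.

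Finally $\|A-Q_F\|\le\mu/c^2$, which gives (4.6). □

**Theorem 4.3** (Local threshold)**.** *Under Assumptions 4.1 and 4.2, consider a run of Algorithm 1 that does not terminate and converges to a solution outside $Z$.*

*(a) If $\beta\ge M$, then whatever subsets are drawn,*

$$\|r^{k+1}\|\le C(\epsilon_k+\|r^k\|)\,\|r^k\|\qquad\text{for all large }k.$$

*In particular, the residuals converge quadratically when $\epsilon_k=0$.*

*(b) If $\beta<M$, then almost surely*

$$\liminf_{k\to\infty}\frac{\|r^{k+1}\|}{\|r^k\|}>0\qquad\text{and}\qquad\limsup_{k\to\infty}\|r^k\|^{1/k}<1. \tag{4.7}$$

*Moreover, a run started close enough to a solution outside $Z$ converges to a solution outside $Z$. This holds for every sequence of subsets if $\beta\ge M$, and with probability at least $1-C\|r^0\|$ if $\beta<M$.*

*Proof.* By Lemma 4.5, $\lambda^k$ is eventually constant, so $\mu^k\to0$. If $\beta\ge M$, then $Q_F=0$, and (a) follows from (4.6).

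Let $\beta<M$. The second inequality in (4.7) follows from Lemma 4.5. For the first, let $Q_F$ denote the projector at the limit point. By (4.6) and continuity,

$$r^{k+1}=Q_{F_k}r^k+o(\|r^k\|). \tag{4.8}$$

We need two facts about these projectors.

- $Q_{F'}$ is injective on the range of $Q_F$. Indeed, if $v=J_{F'}w$ and $J_F^\top v=0$, then $w=0$ by (4.4).
- The $Q_F$ have no common kernel. Indeed, any $M$ columns form a basis, and the spans of its $\beta$-element subsets intersect in $\{0\}$.

Hence there is $\kappa>0$ such that

$$\|Q_{F'}Q_Fv\|\ge2\kappa\|Q_Fv\|,\qquad \max_F\|Q_Fv\|\ge2\kappa\|v\|\qquad\text{for all }v,F,F'. \tag{4.9}$$

Call $k$ *slow* if $\|Q_{F_k}r^k\|\ge\kappa\|r^k\|$. If $k$ is large and slow, then (4.8) gives $r^{k+1}=v+o(\|v\|)$ with $v=Q_{F_k}r^k$. By the first inequality in (4.9), $k+1$ is also slow.

A subset maximizing $\|Q_F(\theta^k)r^k\|$ is determined by the past, so almost surely it is drawn infinitely often. By the second inequality in (4.9), all large such indices are slow. Hence all large indices are slow, and (4.8) gives $\liminf\|r^{k+1}\|/\|r^k\|\ge\kappa$.

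For the last assertion, note that $\lambda^k=\lambda^0$ and $\mu^k\le\bar\mu$ for a constant $\bar\mu$ while the run stays in $\mathcal N$.

If $\beta\ge M$, then $\|A\|\le\bar\mu/(\bar\mu+c^2)<1$. After shrinking $\mathcal N$, the residual contracts by a fixed factor at every step. The path length is at most $C\|r^0\|$, so a run started close to the center stays in $\mathcal N$ and converges.

If $\beta<M$, the proof of Lemma 4.5 shows that $f$ contracts by a fixed factor in conditional expectation. The expected path length up to exit from $\mathcal N$ is then at most $C\|r^0\|$. Markov's inequality and Lemma 4.5 finish the proof. □

### 4.4. convergence from almost every initial point

The limit of training is selected by the algorithm, so it could lie in $Z$ even though $Z$ is null. We now exclude this for $\epsilon_k=1/(k+1)$.

Use $(\theta,r)$ in place of $(\theta,y)$. This change of variables preserves null sets. An accepted step is the map

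$$\Psi(\theta,r)=\big(\theta+h,\ r+R(\theta+h)-R(\theta)\big),\qquad r\ne0, \tag{4.10}$$

which depends on $F$, $\lambda$ and $\epsilon_k$. We pull null sets back through these maps, as is done in the study of saddle avoidance [18, 19].

**Lemma 4.7.** *If $\epsilon_k>0$, the preimage under $\Psi$ of a null set is null.*

*Proof.* The map is analytic for $r\ne0$. As $r\to0$, its derivative tends to a block triangular matrix with diagonal blocks $I$ and $\epsilon_k(J_FJ_F^\top+\epsilon_kI)^{-1}$. Its determinant is therefore not identically zero on any component of the domain. So $\Psi$ is a local diffeomorphism off a closed null set. □

A *sweep* is a block of $d$ consecutive iterations whose $p$-th subset contains parameter $p$, for every $p$. A given block is a sweep with probability $(\beta/d)^d$. By the Borel–Cantelli lemma, almost surely

$$\text{the interval }[j^2,(j+1)^2)\text{ contains a sweep for all large }j. \tag{4.11}$$

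**Lemma 4.8.** *Let $\epsilon_k=1/(k+1)$. Fix subsets satisfying (4.11), a value $\lambda>0$ and an integer $n\ge1$. Let $\mathcal E(k_1)$ be the set of states at time $k_1$ whose orbit under (4.10) satisfies*

$$\|\theta^k\|\le n,\qquad s_M(J(\theta^k))\ge1/n,\qquad 0<\|r^k\|\le e^{-k/n}\qquad(k\ge k_1)$$

*and has $\lim\theta^k\in Z$. Then $\mathcal E(k_1)$ is null for all large $k_1$.*

*Proof.* All constants are uniform over such orbits, and $o(1)$ refers to $k_1\to\infty$. Let $A_k$ be the matrix in (3.1) along one orbit.

*Contraction.* For every $v$,

$$\|v\|^2-\|A_kv\|^2\ \ge\ v^\top(I-A_k)v\ \ge\ \max\big\{\|v-A_kv\|^2,\ c\|J_{F_k}^\top v\|^2\big\}.$$

Suppose the matrices of a sweep reduce the squared norm of a unit vector $v$ by $\Delta$. Then all intermediate vectors lie within $\sqrt{d\Delta}$ of $v$. Every column of $J$ occurs during the sweep, and $\theta^k$ moves by $o(1)$. Hence

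$$1/n\le\|J^\top v\|\le C\sqrt\Delta+o(1),$$

so $\Delta\ge c$. Since $\|A_k\|\le1$, (4.11) gives

$$\|A_{k-1}\cdots A_j\|\le Ce^{-c(\sqrt k-\sqrt j)}\qquad(k>j\ge k_1). \tag{4.12}$$

*Comparison of two orbits.* Take two states in $\mathcal E(k_1)$ with the same residual component, and mark the second orbit by a tilde. Put

$$u_k=\|\theta^k-\tilde\theta^k\|,\qquad b_k=\|r^k-\tilde r^k\|,\qquad U=\sup_{k\ge k_1}(u_k+b_k)<\infty .$$

Thus $b_{k_1}=0$.

Since $\mu^k\ge1/(k+1)$, the matrix $J_F^\top(J_FJ_F^\top+\mu I)^{-1}$ has norm at most $Ck$. Its values on the two orbits differ by at most $Ck^2U$, and so do the values of $A_k$. The Taylor remainders $R(\theta+h)-R(\theta)-Jh$ on the two orbits differ by at most

$$C(\|h^k\|+\|\tilde h^k\|)\,(u_k+\|h^k-\tilde h^k\|).$$

With $\delta_k=Ck^4e^{-k/n}$, these bounds give

$$\|h^k-\tilde h^k\|\le Ck\,b_k+\delta_kU,\qquad \|r^{k+1}-\tilde r^{k+1}-A_k(r^k-\tilde r^k)\|\le\delta_kU. \tag{4.13}$$

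The series $\sum_je^{c\sqrt{j+1}}\delta_j$ converges. So (4.12) and the second inequality in (4.13) imply $b_k\le o(1)\,e^{-c\sqrt k}\,U$. The first inequality then implies

$$\sum_{k\ge k_1}\|h^k-\tilde h^k\|\le o(1)\,U .$$

It follows that $U\le u_{k_1}+o(1)U$. For large $k_1$, we obtain

$$\|\lim\theta^k-\lim\tilde\theta^k\|\ \ge\ \tfrac12\|\theta^{k_1}-\tilde\theta^{k_1}\| .$$

Thus each slice of $\mathcal E(k_1)$ with fixed $r$ is the image of a subset of $Z$ under a $2$-Lipschitz map into $\mathbb R^d$. Every slice is null. The set $\mathcal E(k_1)$ is Borel, so Fubini's theorem applies. □

**Theorem 4.4** (Critical subset size of the Stochastic LM algorithm)**.** *Let Assumptions 4.1 and 4.2 hold, and take $\epsilon_k=1/(k+1)$. For Lebesgue almost every $(\theta^0,y)$, the following holds almost surely. If the run is bounded and $f(\theta^k)\to0$, then it does not terminate, it converges to a solution outside $Z$, and*

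$$\frac{\|r^{k+1}\|}{\|r^k\|}=O(1/k)\quad\text{if }\beta\ge M,\qquad\qquad \liminf_{k\to\infty}\frac{\|r^{k+1}\|}{\|r^k\|}>0\quad\text{if }\beta<M .$$

*In the second case, $\limsup\|r^k\|^{1/k}<1$ as well.*

*Proof.* Fix a sequence of subsets satisfying (4.11). There are countably many finite patterns of acceptance and rejection. Each gives a finite composition of maps (4.10).

By Lemma 4.7, the initial states that reach $\{r=0\}$ form a null set. The same holds for those that reach any of the null sets of Lemma 4.8, taken over all $n$ and all $\lambda\in\{\gamma^j\lambda^0:j\ge0\}$. By Fubini's theorem, for almost every $(\theta^0,y)$ the run almost surely does neither.

We may also assume that $y$ is a regular value of $R$. If the run is bounded and its loss tends to zero, all its accumulation points are solutions. Hence $\liminf s_M(J(\theta^k))>0$.

By Lemma 4.5, the run has finitely many rejections, converges, and has exponentially decaying residuals. If its limit were in $Z$, then for some $n$ and $\lambda$ its state would lie in $\mathcal E(k_1)$ for all large $k_1$. This has been excluded. Theorem 4.3 now gives the rates. □

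## 5. Examples

### 5.1. Poisson equation

For linear equations, solutions exist for every right-hand side once the network is moderately large. The proof uses the doubling device of [9].

**Proposition 5.1.** *Let Assumption 4.1 hold with every $G_i$ linear, and suppose $M\le\lfloor n_L/2\rfloor(n_{L-1}+2)$. Then for every $y\in\mathbb R^M$, some choice of the network parameters has zero residual.*

*Proof.* Consider the network with $\lfloor n_L/2\rfloor$ neurons in its last hidden layer. By Theorem 4.1, at some parameter value the columns belonging to $W^L$ and $a$ have rank $M$.

Duplicate each of these neurons with the opposite output weight, and give any remaining neuron output weight zero. At the resulting point $R=0$ and $J$ still has rank $M$. So the image of $R$ contains a neighborhood of $0$. Since $R$ is linear in $a$, the image is $\mathbb R^M$. □

The Poisson experiment in [1] has $n_0=2$, $n_1=n_2=100$, $d=10{,}500$ and $M=2{,}000$. Assumption 4.2(B) holds if no line contains more than $850$ points, which is amply true of a nearly square grid. Proposition 5.1 applies because $2{,}000\le50\cdot102$. Thus almost every $y$ has solutions outside $Z$.

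The critical size for this network is $2{,}000$, against the recommended $7{,}000$. At the critical size, a step needs $M$ Jacobian columns and $O(M^3)$ further operations. A full LM step in the form (3.1) needs $d$ columns and $O(M^2d)$ operations.

### 5.2. nonlinear equations

Assumption 4.1 holds for the Burgers, Allen–Cahn, Korteweg–de Vries, sine-Gordon and minimal surface equations. Each may be combined with Dirichlet, Neumann or Robin conditions at further distinct points. The assumption fails for the Monge–Ampère equation in dimension at least two, whose linearization at zero vanishes.

### 5.3. regression tasks

Under the width condition, Theorem 4.1 lists all generically nonsingular square submatrices for regression. Some condition on the points is unavoidable when the first layer is trained. If all inputs lie on a hyperplane, the $n_0+1$ columns of each first-layer neuron are dependent for every $\theta$. With the first layer frozen at generic values, distinct inputs suffice.

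## 6. Conclusion

Under Assumptions 4.1 and 4.2, the subset size that SLM needs for superlinear convergence is exactly the number of residuals. It does not grow with the width or the depth. The reason is that all minors of the Gauss–Newton matrix up to that order are generically nonzero. The principal minors make every subset of size $M$ sufficient, and the nonprincipal minors prevent smaller random subsets from combining into a superlinear sequence.

The results concern convergence orders in exact arithmetic. We do not estimate the constants, which may be large for ill-conditioned problems, and we do not prove that the loss tends to zero from an arbitrary starting point. The quadratic rate is proved at solutions outside $Z$, while the theorem for almost every initial point gives a superlinear rate.

For future work, it would be useful to bound the smallest singular value of a typical subset, and to treat vector outputs and other activation functions.

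## References

[1] Hongyu Zhou. 随机列文伯格-马夸尔特算法在神经网络中的应用 (The stochastic Levenberg–Marquardt algorithm applied to neural networks). Thesis, Department of Mathematics, supervised by Jiang Yang.

[2] D. W. Marquardt. "An algorithm for least-squares estimation of nonlinear parameters". In: *J. Soc. Indust. Appl. Math.* 11.2 (1963), pp. 431–441.

[3] M. Raissi, P. Perdikaris, and G. E. Karniadakis. "Physics-informed neural networks". In: *J. Comput. Phys.* 378 (2019), pp. 686–707.

[4] N. Yamashita and M. Fukushima. "On the rate of convergence of the Levenberg-Marquardt method". In: *Topics in Numerical Analysis*. Springer, 2001, pp. 239–249.

[5] J. Fan and Y. Yuan. "On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption". In: *Computing* 74 (2005), pp. 23–39.

[6] C. Cartis, J. Fowkes, and Z. Shao. "Randomised subspace methods for non-convex optimization, with applications to nonlinear least-squares". arXiv:2211.09873.

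[7] S. Bellavia, G. Malaspina, and B. Morini. "A variable dimension sketching strategy for nonlinear least-squares". arXiv:2506.03965.

[8] T. Fuji, P.-L. Poirion, and A. Takeda. "Randomized subspace regularized Newton method for unconstrained non-convex optimization". arXiv:2209.04170.

[9] L. Madden and C. Thrampoulidis. "Memory capacity of two layer neural networks with smooth activations". arXiv:2308.02001.

[10] L. Madden. "Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons". arXiv:2405.13738.

[11] S. Bombari, M. H. Amani, and M. Mondelli. "Memorization and optimization in deep neural networks with minimum over-parameterization". In: *NeurIPS* (2022).

[12] P. Grohs and M. Trödler. "Full rank and stable sampling of tanh networks". arXiv:2611.25867.

[13] Z. Lyu. "Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints". arXiv:2610.04357.

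[14] J. Ax. "On Schanuel's conjectures". In: *Ann. of Math.* 93 (1971), pp. 252–268.

[15] R. Rado. "A theorem on independence relations". In: *Quart. J. Math.* 13 (1942), pp. 83–89.

[16] C. Fefferman. "Reconstructing a neural net from its output". In: *Rev. Mat. Iberoamericana* 10 (1994), pp. 507–555.

[17] N. Marumo, T. Okuno, and A. Takeda. "Majorization-minimization-based Levenberg–Marquardt method for constrained nonlinear least squares". In: *Comput. Optim. Appl.* 84 (2023), pp. 833–874.

[18] J. D. Lee et al. "First-order methods almost always avoid saddle points". arXiv:1710.07406.

[19] A.-A. Muşat and N. Boumal. "Gradient descent avoids strict saddles with a simple line-search method too". arXiv:2507.13804.
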